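# What the Optimality Field Costs: Mixture Size for Exponential Objectives and Product Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality-field matching fits the expected cost gradient of a predictive distribution in place of the distribution itself. We ask how small this allows the predictor to be. We study exponential costs on a $d$-dimensional box, i.i.d. outcomes with a finite moment generating function, and Gaussian-mixture predictors with unrestricted covariances, as $d\to\infty$. For every bounded marginal, we determine the exact exponential rate of the number of components needed to match the field throughout the box, with error measured relative to the expected cost. The same rate is necessary and sufficient for small relative regret under all linear prices. On the $d$-dimensional Allocation benchmark, the base of this exponential lies between 1.752 and 1.759, while $1.385^d$ components fit the whole law in Kullback–Leibler divergence. If only the feasible set varies, $O(d\log d)$ scenarios give a constant-factor cost guarantee for every infinitely divisible marginal, and every other marginal requires exponentially many components. The lower bounds apply to all training objectives.

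## 1 Introduction

In Decision-Focused Learning (DFL), a prediction is judged by the cost of acting on it (Donti et al., 2017). Anonymous (2027) identify the part of a predictive distribution on which this action depends. It is the *optimality field*, the expected cost gradient as a function of the decision. Their method, Functional-DFL, fits the field of a Gaussian mixture, and their curvature guarantee assumes that some mixture in the model has the correct field throughout the feasible set.

This suggests that a model may be too small for the distribution and still large enough for its field. Their Allocation benchmark appears to be such a case. The cost is exponential, the outcome law has $2^{10}$ modes, and eight components do well with field supervision and badly with likelihood supervision. How far can this economy be pushed?

We answer the question for exponential costs and product laws in high dimension. On Allocation, the comparison is reversed: the whole field needs exponentially more components than the likelihood does. There are two causes. Different decisions are sensitive to different outcomes, and a component that is useful at one decision must have a small weight, or it overstates the cost at another. For bounded marginals, these two effects add up to the exact exponent.

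Decisions can nevertheless need much less than the field. When only the constraints vary, the direction of the field is enough. This removes the exponential cost precisely when the marginal is infinitely divisible.

The paper makes three contributions, all in the setting of Section 3.

1. **An exact exponent.** For bounded marginals, a one-dimensional formula gives the growth rate of the mixture size needed for the field, and for regret under linear prices. Point masses attain it, and arbitrary covariances cannot improve it.
2. **A classification.** Subexponential mixtures can match the field only for Gaussian marginals. They can reproduce decisions under all constraints exactly for infinitely divisible marginals.
3. **A separation on Allocation.** The field of the benchmark needs more than $1.752^d$ components, while its likelihood needs at most $1.385^d$.

## 2 Related Work

**Sufficient Predictions.** When the downstream problem is known, one scenario can induce the optimal decision in some two-stage programs (Homem-de-Mello et al., 2024). Schutte et al. (2025) characterize when one scenario fails and propose richer proxies. We count components when one prediction must serve a family of problems. Rujeerapaiboon et al. (2017) give limits on scenario reduction in Wasserstein distance, which does not depend on the objective.

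**Sparse Approximation of Expectations.** Importance sampling for one target needs about the exponential of a relative entropy in samples (Chatterjee & Diaconis, 2018). For uniform relative error, the best general upper bound we know comes from sensitivity sampling (Langberg & Schulman, 2010; Braverman et al., 2016). Proposition 2 shows when our exponent is strictly smaller. Sensitivity lower bounds such as that of Tolochinsky et al. (2018) concern subsets of the data, whereas our components are unrestricted.

**Information and Positivity.** Our truncated random construction follows the method of channel resolvability (Han & Verdú, 1993). Yu & Tan (2020) show that pointwise domination can raise a rate above mutual information, and a similar effect appears here. The link between infinite divisibility and positive definiteness in all dimensions is classical (Schoenberg, 1938; Ressel, 1985). We turn it into a bound on mixture size, using also the standard count of additive quadruples (Tao & Vu, 2006).

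## 3 Representing the Optimality Field

### 3.1 Problem Setting

Fix $C>0$ and a law $p$ on $\mathbb R$ that is not a point mass. Assume that $g(s)=\log\int e^{sy}\,dp(y)$ is finite for all real $s$. The loss vector $Y$ has law $P=p^{\otimes d}$, and decisions lie in $\mathcal B=[0,C]^d$. A prediction $Q$ has objective and field

$$F_Q(z)=\mathbb E_Q\,e^{Y^\top z},\qquad \Phi_Q=\nabla F_Q .$$

This is the Allocation cost with the sign of the outcome reversed. We have $F_P=e^G$, where $G(z)=\sum_i g(z_i)$.

A *mixture of size $J$* is $Q=\sum_{j\le J}w_j\mathcal N(\mu_j,\Sigma_j)$, with arbitrary means and arbitrary $\Sigma_j\succeq0$. Weighted scenario sets are the case $\Sigma_j=0$.

### 3.2 Three Criteria

One Gaussian can match the field at any single decision $z$. Take $\Sigma=vI$ and $\mu=\nabla G(z)-vz$, where $v\|z\|_2^2/2=\nabla G(z)^\top z-G(z)\ge0$. Size becomes an issue when a prediction must be useful at many decisions. We measure this in three ways.

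- **Field.** $\mathrm{err}_{\rm field}(Q)=\sup_{z\in\mathcal B}\|\Phi_Q(z)-\Phi_P(z)\|_1/F_P(z)$.
- **Prices.** $\mathrm{err}_{\rm price}(Q)$ is the supremum of $[(r+F_P)(z)-\min_{\mathcal B}(r+F_P)]/F_P(z)$ over all linear functions $r$ and all minimizers $z$ of $r+F_Q$ on $\mathcal B$.
- **Constraints.** $\mathrm{err}_{\rm cut}(Q)$ is the supremum of $\log[F_P(z)/\min_{\mathcal Z}F_P]$ over all nonempty intersections $\mathcal Z$ of $\mathcal B$ with a closed half-space and all minimizers $z$ of $F_Q$ on $\mathcal Z$.

If $z$ minimizes $r+F_Q$, convexity and first-order optimality give $(r+F_P)(z)-(r+F_P)(w)\le(\Phi_P(z)-\Phi_Q(z))^\top(z-w)$ for all $w\in\mathcal B$. Hence

$$\mathrm{err}_{\rm price}\le C\,\mathrm{err}_{\rm field}.\tag{1}$$

Let $R_{\rm field}$ be the infimum of the rates $R\ge0$ for which mixtures of size at most $e^{Rd}$ achieve $\mathrm{err}_{\rm field}=o(d)$ along some sequence $d\to\infty$. Define $R_{\rm price}$ and $R_{\rm cut}$ in the same way, with the requirements $\mathrm{err}_{\rm price}\le1/2$ and $\mathrm{err}_{\rm cut}=o(d)$.

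These requirements are weak. For example, at any rate below $R_{\rm cut}$ and in all large dimensions, every mixture pays $e^{\Omega(d)}$ times the optimal cost under some single linear constraint.

## 4 The Size of the Field

### 4.1 Exact Exponent

For $s\in[0,C]$ and a probability measure $\pi$ on $[0,C]$, put

$$\ell_s(y)=e^{sy-g(s)},\qquad \ell_\pi=\int\ell_s\,d\pi(s),\qquad \ell^*=\max_{s\in[0,C]}\ell_s .$$

The tilted law $p_s=\ell_s\,p$ describes the outcomes that matter when a decision coordinate equals $s$. For bounded $p$, define

$$\rho_\pi=\int \ell_\pi\log\frac{\ell^*}{\ell_\pi}\,dp,\qquad \rho(p)=\max_\pi\rho_\pi .$$

The map $\pi\mapsto\rho_\pi$ is concave and weakly continuous, so the maximum is attained.

**Theorem 1 (Exact size of the field).** *If $p$ has bounded support, then*

$$R_{\rm field}=R_{\rm price}=\rho(p).$$

*For every $R>\rho(p)$ and all large $d$, at most $e^{Rd}$ point masses make both errors $e^{-\Omega(d)}$.*

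To interpret the formula, draw $S\sim\pi$ and then $U\sim p_S$. With

$$\Psi(s,m)=\log\frac{\ell^*(m)}{\ell_s(m)}=\max_{s'\in[0,C]}\big[m(s'-s)-g(s')+g(s)\big],$$

we have

$$\rho_\pi=I(S;U)+\mathbb E\,\Psi(S,U).\tag{2}$$

The mutual information counts the groups of outcomes that different decisions require. The second term counts the components required within a group. No component may exceed the true cost at the decision where it is most prominent, so it can supply only a small share of the cost elsewhere. Appendix A.4 proves the theorem.

Sensitivity sampling uses $\mathfrak S^d\,\mathrm{poly}(d)$ points, where $\mathfrak S=\int\ell^*dp$ is the normalizing constant of Shtarkov (1987).

**Proposition 2 (Comparison with sensitivity sampling).** *For bounded $p$,*

$$\rho(p)=\log\mathfrak S-\min_\pi \mathrm{KL}\big(\ell_\pi p\,\big\|\,\ell^*p/\mathfrak S\big).$$

*If $p$ has two atoms, and the upper one has mass $a$ under $p$ and $b$ under $p_C$, then $\rho(p)=\log\mathfrak S=\log(1+b-a)$. If the support of $p$ contains two points at or below its mean, then $\rho(p)<\log\mathfrak S$.*

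The identity is a rearrangement of the definition. With two atoms, $\ell^*p$ has masses $1-a$ and $b$. Since $b/(1+b-a)\in[a,b]$, its normalization is one of the laws $p_s$. For the last claim, equality would require $\ell_\pi=\ell^*/\mathfrak S$ on the support. The right side equals $1/\mathfrak S<1$ at both points, whereas $\ell_\pi$ is either strictly increasing or identically one.

### 4.2 A One-Dimensional Converse

Our lower bounds for fields and prices come from the next statement, which also covers unbounded marginals.

**Proposition 3 (Converse for arbitrary covariances).** *Suppose a sequence of mixtures has $\limsup d^{-1}\log J\le R$ and either $\mathrm{err}_{\rm field}=o(d)$ or $\mathrm{err}_{\rm price}\le1/2$. Let $\pi$ be a law on a compact interval $K\subset(0,C)$ with a positive density. There are random variables $S\sim\pi$, $M\in\mathbb R$ and $V\ge0$, and a standard normal $\xi$ independent of them, such that $U=M+\sqrt V\xi$ has law $p_S$ given $S$, and*

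$$R\ge\mathbb E\,\Psi(S,M).$$

*If $p$ is bounded, then also $R\ge\rho_\pi$.*

Here $M$ and $V$ are the limiting mean and variance of one coordinate of the component responsible for the cost at a random decision. Appendices A.1–A.3 contain the proof.

## 5 When Decisions Need Less Than the Field

Prices depend on the length of the field, while constraints depend only on its direction. Recall that $p$ is *infinitely divisible* if, for every $n$, it is the law of a sum of $n$ i.i.d. variables.

**Theorem 4 (Classification of subexponential predictors).**

(i) *Each of $R_{\rm field}$ and $R_{\rm price}$ is zero if and only if $p$ is Gaussian.*

(ii) *$R_{\rm cut}=0$ if and only if $p$ is infinitely divisible. In that case, for every $\epsilon\in(0,1/2]$, $O(d\log(d/\epsilon))$ point masses achieve $\mathrm{err}_{\rm cut}\le\epsilon$.*

Poisson losses show the difference between the two parts. There $G$ is an increasing affine function of $\sum_ie^{z_i}$. The uniform law on the $d$ coordinate vectors therefore gives the optimal decision on every feasible set, although matching the field takes exponentially many Gaussians.

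The main work is the converse in (ii). Without infinite divisibility, any prediction with the right field direction must have a field whose length grows exponentially across the box. In a subexponential mixture, the largest component at each decision then has to supply the direction alone. Its log-gradient is affine, so it can do this only on an exponentially small set. Appendix A.5 gives the details.

## 6 The Allocation Benchmark

Anonymous (2027) adapt Allocation from Zhao et al. (2026). In our sign convention, it has $C=2$ and

$$p=0.9\,\mathcal N(-\tfrac12,\sigma^2)+0.1\,\mathcal N(\tfrac32,\sigma^2),\qquad\sigma=0.075 .$$

We keep these parameters and let the dimension grow.

**Theorem 5 (The field needs more components than the likelihood).** *For this marginal, $R_{\rm field}$ and $R_{\rm price}$ lie strictly between $\log1.752$ and $\log1.759$, and $R_{\rm cut}>0$. For all large $d$, some mixture of size at most $1.385^d$ has $\mathrm{KL}(P\|Q)\le e^{-\Omega(d)}$.*

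| Requirement | Components for large $d$ |
|---|---|
| List every mode | $2^d$ |
| Match the field, or decide well under all prices | between $1.752^d$ and $1.759^d$ |
| Attain vanishing excess log-loss | at most $1.385^d$ |

The likelihood can ignore modes with an atypical number of bad coordinates. The field cannot, because these modes dominate the cost of large allocations. This is consistent with the experiments of Anonymous (2027), which use one feasible set and 32 probes. It shows that their hypothesis of a correct field throughout the box, even in approximate form, is more demanding in high dimension than fitting the law. The proof is in Appendix A.6.

## 7 Conclusion

For exponential costs and i.i.d. outcomes, no training objective can give a subexponential Gaussian mixture an accurate field throughout the box unless the outcomes are Gaussian. For bounded marginals, the required size has exponent exactly $\rho(p)$. Decisions under varying constraints escape the exponential cost exactly when the marginal is infinitely divisible.

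The results are asymptotic and give no numerical bound at $d=10$. We have not determined the value of $R_{\rm cut}$ when it is positive, or closed the small gap in Theorem 5.

## A Proofs

Estimates hold for large $d$ and are uniform in the decision. Their constants do not depend on $d$ or on the mixture parameters. The constant $L$ bounds $|g'|$ and $g''$ on the interval in use.

Write $F_Q=\sum_jF_j$, where $F_j(z)=w_j\exp(\mu_j^\top z+\frac12z^\top\Sigma_jz)$, and let $m_j(z)=\mu_j+\Sigma_jz$. Then

$$\log F_j(z')\ge\log F_j(z)+m_j(z)^\top(z'-z).\tag{3}$$

Every nonempty sum of such terms is the Laplace transform of a positive measure, so its logarithm is convex.

### A.1 Removing Flat Components

The field does not see additive constants, so we first separate the components that are nearly constant.

**Lemma 6.** *Let $F=\sum_jF_j$ have arbitrary positive weights, and let $\mathcal D$ be a cube of side $C$. The components can be partitioned, giving $F=F^0+F^1$, so that for all $z\in\mathcal D$ and $h\in(0,1]$,*

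$$F^1(z)+\sup_{w\in\mathcal D}\|\nabla F^0(w)\|_1\le O(d^2/h)\,N_h(z),$$

*where $N_h(z)$ is the maximum of $\|\nabla F\|_\infty$ over $z$ and the points $z\pm he_i$.*

*Proof.* The Laplacian of $F_j$ is $\Delta F_j=\vartheta_jF_j$, where $\vartheta_j=\|m_j\|_2^2+\operatorname{tr}\Sigma_j$. Put $j$ in $F^0$ if $\vartheta_j\le1/d$ somewhere on $\mathcal D$. For such $j$ and all $w,z\in\mathcal D$,

$$\|m_j(w)-m_j(z)\|_2\le C\sqrt d\operatorname{tr}\Sigma_j\le C\sqrt{\operatorname{tr}\Sigma_j}.$$

Thus $\vartheta_j(w)\le(2C^2+2)\vartheta_j(z)$. Also $\|m_j\|_2\le(1+C)/\sqrt d$ on $\mathcal D$, so $F_j(w)\le e^{C(1+C)}F_j(z)$. Summing gives

$$\|\nabla^2F^0(w)\|_{\rm op}\le\Delta F^0(w)\le O(1)\,\Delta F(z).$$

Every other component satisfies $F_j\le d\,\Delta F_j$ and $\|\nabla F_j\|_2\le\sqrt d\,\Delta F_j$ on $\mathcal D$. Therefore

$$F^1(z)\le d\,\Delta F(z),\qquad\|\nabla F^0(w)\|_2\le\|\nabla F(z)\|_2+O(\sqrt d)\,\Delta F(z).$$

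Finally, $y\sinh(hy)\ge hy^2$ gives $2h\,\partial_i^2F(z)\le\partial_iF(z+he_i)-\partial_iF(z-he_i)$. Hence $\Delta F(z)\le dN_h(z)/h$. □

### A.2 From the Field to the Log-Objective

**Lemma 7.** *Suppose $\mathrm{err}_{\rm field}=o(d)$ or $\mathrm{err}_{\rm price}\le1/2$. Apply Lemma 6 on $\mathcal B$ and put $\Lambda=\log F^1$. Fix a compact interval $K\subset(0,C)$ and $\eta>0$. Then $\Lambda\le G+O(\log d)$ on $K^d$. On $\mathcal T=\{z\in K^d:\|\nabla G(z)\|_1\ge\eta d\}$,*

$$\Lambda\ge G-O(\log d),\qquad\|\nabla\Lambda-\nabla G\|_1=o(d).$$

*Proof.* Fix $0<h\le\min(1,\eta/L)$ smaller than a third of the distance from $K$ to $\{0,C\}$. For $z\in\mathcal T$, the point $z^-=z-h\operatorname{sgn}\nabla G(z)$ satisfies $G(z^-)\le G(z)-h\eta d/2$.

Let $u=\Phi_Q(z)/F_P(z)$. We claim that $\|u\|_1=O(d)$ on $K^d$ and $\|u\|_1\ge1/4$ on $\mathcal T$. This is immediate under the field criterion. Under the price criterion, $z$ is optimal for $r(w)=-\Phi_Q(z)^\top w$, so

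$$u^\top(w-z)\le e^{G(w)-G(z)}-\tfrac12\qquad(w\in\mathcal B).$$

The choices $w=z\pm he_i$ and $w=z^-$ give the two claims.

The upper bound on $u$ holds for every compact interval in $(0,C)$. Lemma 6 therefore gives $F^1\le O(d^3)F_P$ on every such cube, which is the first assertion.

For $z\in\mathcal T$, Lemma 6 at $z^-$ gives $\|\nabla F^0(z)\|_1\le O(d^3)F_P(z^-)=o(F_P(z))$. Hence $\|\nabla F^1(z)\|_1\ge F_P(z)/8$. With $D=G(z)-\Lambda(z)$, this says $\|\nabla\Lambda(z)\|_1\ge e^D/8$. On the other hand, convexity gives

$$h|\partial_i\Lambda(z)|\le\max_\pm\Lambda(z\pm he_i)-\Lambda(z)\le D+O(\log d).$$

So $e^D\le O(d)(D+O(\log d))$, and $D\le O(\log d)$.

Now take $v=\operatorname{sgn}(\nabla\Lambda(z)-\nabla G(z))$ and $t=\sqrt{\log d/d}$. From $t\nabla\Lambda(z)^\top v\le\Lambda(z+tv)-\Lambda(z)$ we get

$$t\|\nabla\Lambda(z)-\nabla G(z)\|_1\le Lt^2d/2+O(\log d),$$

which proves the gradient estimate. □

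### A.3 Proof of Proposition 3

*Proof.* Draw $T\sim\pi^{\otimes d}$. Given $T$, draw a component $\mathsf j$ of $F^1$ with probability $F_j(T)/F^1(T)$, and then $Y\sim\mathcal N(m_{\mathsf j}(T),\Sigma_{\mathsf j})$. Let $\iota$ be an independent uniform coordinate. We have

$$\mathbb E[e^{u^\top Y}\mid T]=e^{\Lambda(T+u)-\Lambda(T)},\qquad\log J\ge H(\mathsf j\mid T)+I(T;\mathsf j).\tag{4}$$

With $\eta=\frac12\int|g'|\,d\pi>0$, the event $T\in\mathcal T$ has probability tending to one.

**One coordinate.** Let $\lambda_d(s)$ be the value of $\Lambda$ when coordinate $\iota$ of $T$ is replaced by $s$. This random convex function is independent of $T_\iota$. Lemma 7 therefore gives $\int\min(1,|\lambda_d'-g'|)\,d\pi\to0$ in probability. Since $\lambda_d'$ is monotone and $\pi$ has a positive density, $\lambda_d'\to g'$ locally uniformly in the interior of $K$, in probability.

Given $\iota$, the other coordinates, and $T_\iota=s$, the moment generating function of $Y_\iota$ is $e^{\lambda_d(s+u)-\lambda_d(s)}$. Convergence of moment generating functions near zero implies weak convergence (Curtiss, 1942). Hence $(T_\iota,Y_\iota)$ converges in law to $(S,U)$, where $U\sim p_S$ given $S$.

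Write $Y_\iota=M_d+\sqrt{V_d}\,\xi$, with $M_d=m_{\mathsf j}(T)_\iota$, $V_d=(\Sigma_{\mathsf j})_{\iota\iota}$, and $\xi$ an independent standard normal. Tightness of $Y_\iota$ implies tightness of $M_d$ by symmetry of $\xi$, and of $V_d$ because $\xi$ has a bounded density. Pass to a subsequence on which $(T_\iota,M_d,V_d)$ converges in law to $(S,M,V)$.

**The conditional entropy.** Let $K'\supset K$ be a compact interval in $(0,C)$. For $T\in\mathcal T$ and every $z'\in(K')^d$, combine Eq. 3, the bound $\log F_j(z')\le\Lambda(z')$, and Lemma 7:

$$-\log\Pr(\mathsf j=j\mid T)\ge m_j(T)^\top(z'-T)-G(z')+G(T)-O(\log d).$$

Maximizing over $z'$ gives $\sum_i\Psi_{K'}(T_i,m_j(T)_i)-O(\log d)$, where $\Psi_{K'}$ restricts the maximum in $\Psi$ to $K'$. This function is continuous and nonnegative on $K\times\mathbb R$. Off $\mathcal T$, the left side is nonnegative. Truncate $\Psi_{K'}$, take expectations, and let $d\to\infty$. Then remove the truncation and let $K'$ increase to $(0,C)$. We obtain

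$$\liminf d^{-1}H(\mathsf j\mid T)\ge\mathbb E\,\Psi(S,M).\tag{5}$$

This proves the first claim.

**The mutual information.** Suppose $p$ is bounded. Then $V=0$ and $M=U$ almost surely. Choose $\delta=\delta_d\to0$ with $\Pr(V_d>\delta)\le\delta$. Let $n_j$ count the diagonal entries of $\Sigma_j$ above $\delta$, so that $\mathbb E n_{\mathsf j}\le\delta d$.

Zeroing the corresponding rows and columns changes $\Sigma_j$ by a matrix of rank at most $2n_j$. What remains is positive semidefinite with trace at most $\delta d$, so it has at most $\sqrt\delta\,d$ eigenvalues above $\sqrt\delta$. Thus

$$\Sigma_j=\Sigma_j'+\Sigma_j'',\qquad k_j:=\operatorname{rank}\Sigma_j'\le2n_j+\sqrt\delta\,d,\qquad\|\Sigma_j''\|_{\rm op}\le\sqrt\delta .$$

The vector $m'=\mu_{\mathsf j}+\Sigma'_{\mathsf j}T$ is within $C\sqrt{\delta d}$ of $m_{\mathsf j}(T)$ in Euclidean norm. So $(T_\iota,m'_\iota)$ also converges in law to $(S,U)$.

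Fix $b$ thresholds, none an atom of $U$, and let $W_i$ record which of them $m_i'$ exceeds. Given $\mathsf j=j$, the vector $m'$ lies in an affine space of dimension $k_j$. On that space, $bd$ half-spaces produce at most $\sum_{k\le k_j}\binom{bd}{k}$ patterns. Since $\mathbb Ek_{\mathsf j}=o(d)$, concavity gives

$$H(W\mid\mathsf j)\le\mathbb E\big[k_{\mathsf j}\log(ebd/k_{\mathsf j})\big]=o(d).$$

The coordinates of $T$ are i.i.d., so

$$I(T;\mathsf j)+o(d)\ge I(T;W)\ge\sum_iI(T_i;W_i)\ge d\,I(T_\iota;W_\iota).$$

Mutual information is weakly lower semicontinuous. Letting $d\to\infty$ and then refining the thresholds gives $\liminf d^{-1}I(T;\mathsf j)\ge I(S;U)$. Eqs. 2, 4 and 5 now yield $R\ge\rho_\pi$. □

### A.4 Proof of Theorem 1

*Proof.* The laws $\pi$ allowed in Proposition 3 are weakly dense, so both rates are at least $\rho=\rho(p)$.

For the upper bound, let $\pi$ be a maximizer and put $\varphi=\log(\ell^*/\ell_\pi)$. The derivative of $\rho_{(1-t)\pi+t\delta_s}$ at $t=0$ is $\int\varphi\,dp_s-\rho$. Therefore

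$$\int\varphi\,dp_s\le\rho\qquad\text{for all }s\in[0,C].\tag{6}$$

Fix $\delta>0$. Draw $N=\lceil e^{(\rho+2\delta)d}\rceil$ independent points $y^k$ from $(\ell_\pi p)^{\otimes d}$, and set

$$w_k=\frac{\mathbf 1\{\sum_i\varphi(y_i^k)\le(\rho+\delta)d\}}{N\prod_i\ell_\pi(y_i^k)},\qquad f(z)=\frac{\sum_kw_ke^{z^\top y^k}}{F_P(z)}=\sum_kw_k\prod_i\ell_{z_i}(y_i^k).$$

For every $z\in\mathcal B$, each term of the last sum lies in $[0,e^{-\delta d}]$. The mean of $f(z)$ is the probability of the indicated event under $\bigotimes_ip_{z_i}$. As $\varphi$ is bounded on the support, Eq. 6 and Hoeffding's inequality show that this mean is $1-e^{-\Omega(d)}$. Bernstein's inequality gives

$$\Pr\big(|f(z)-\mathbb Ef(z)|>e^{-\delta d/3}\big)\le2\exp(-e^{\delta d/3}/3).$$

Take a union bound over a grid of mesh $e^{-\delta d}$, which has $e^{O(d^2)}$ points. Boundedness of $p$ gives $|\partial_i\log f|=O(1)$. So some realization has $|f-1|\le e^{-\Omega(d)}$ on all of $\mathcal B$.

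Divide the weights by $f(0)$ to obtain a probability measure $Q$. We now have $f=F_Q/F_P$ and $|f-1|\le\epsilon$ for some $\epsilon=e^{-\Omega(d)}$. Also $|\partial_i^2f|=O(1)$, so a one-sided difference of length $\sqrt\epsilon$ gives $|\partial_if|=O(\sqrt\epsilon)$. The identity

$$\Phi_Q-\Phi_P=F_P\,\big(\nabla f+(f-1)\nabla G\big)\tag{7}$$

and Eq. 1 finish the proof. □

### A.5 Proof of Theorem 4

If one of the rates is zero, a diagonal argument gives a sequence that meets its criterion with $\log J=o(d)$.

*Proof of (i).* For Gaussian $p$, take $Q=P$. Conversely, Proposition 3 with $R=0$ gives $\Psi(S,M)=0$ almost surely. Since $S$ is interior, this means $M=g'(S)$. Then $U-g'(S)=\sqrt V\xi$ is symmetric given $S$, so the third cumulant $g'''(s)$ vanishes for almost every $s\in K$. By analyticity, $g$ is quadratic. □

For (ii), we use two classical facts.

- The Lévy–Khintchine formula (Sato, 1999, Theorems 8.1 and 25.17) implies the following. A law with a finite moment generating function near zero is infinitely divisible exactly when the second derivative of its cumulant function is, near zero, the Laplace transform of a positive measure. This representation extends to $\mathbb R$ when all exponential moments are finite. Exponential tilting preserves infinite divisibility.
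- A continuous function $f$ on an open interval $I$ is the two-sided Laplace transform of a positive measure if and only if $\sum_{k,l}a_ka_lf(u_k+u_l)\ge0$ for all finite real families with $2u_k\in I$ (Widder, 1934).

*Proof of (ii), construction.* Let $p$ be infinitely divisible. Then $g''(s)=\int e^{sy}d\nu(y)$, where $\nu$ has all exponential moments. Truncate $\nu$ to $|y|\le B$ with $B=O(\log(d/\epsilon))$. By Carathéodory's theorem, $n+1$ positive atoms in this interval match the moments of orders $0,\dots,n$. For $s\in[0,C]$, the Taylor remainder of $e^{sy}$ is at most $e^{CB}(CB)^{n+1}/(n+1)!$. Taking $n=O(B)$, and slightly moving any atom at zero, gives $a_k>0$ and $y_k\ne0$ with

$$\Big|g''(s)-\sum_ka_ky_k^2e^{sy_k}\Big|\le\frac{\epsilon}{2C^2d}\qquad(s\in[0,C]).$$

Integrating twice shows that $g(s)$ is within $\epsilon/(4d)$ of $\sum_ka_ke^{sy_k}+\beta s+\beta_0$ for some $\beta,\beta_0$. For small $h>0$, the Laplace transform of

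$$\sum_{i,k}a_k\,\delta_{y_ke_i}+h^{-1}\delta_{h\beta\mathbf 1}$$

is thus within $\epsilon/2$ of $G$ plus a constant on $\mathcal B$. Normalizing the measure does not change its minimizers. So $\mathrm{err}_{\rm cut}\le\epsilon$. □

*Proof of (ii), converse.* Suppose $p$ is not infinitely divisible, $\log J=o(d)$, and $\mathrm{err}_{\rm cut}=o(d)$.

Choose $t_0$ and $\tau\neq0$ so that $x\mapsto t_0+\tau x$ maps $[-1,12]$ into $[0,C]$, with $\tau g'>0$ on the image. Make this change of variable in every coordinate, and keep the names $g$, $G$ and $z$. Now $g'$ is bounded below by a positive constant on $[-1,12]$. The transformed objective $F$ is still a sum of $J$ terms of the form $F_j$.

We twice use the linear-programming duality

$$\min_{c\ge0}\|a-cm\|_1=\max\{-a^\top v:\ \|v\|_\infty\le1,\ m^\top v\ge0\}.\tag{8}$$

Below, $\varepsilon(z)$ denotes a vector with $\|\varepsilon(z)\|_1=o(d)$ uniformly in $z$. It may change from line to line.

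**Step 1: the direction is correct.** Let $z\in[0,11]^d$, and let $v$ attain Eq. 8 for $a=\nabla G(z)$ and $m=\nabla F(z)$, with value $\eta d$. The point $z$ minimizes $F$ subject to $\nabla F(z)^\top(w-z)\ge0$, and $z+hv$ is feasible for $0<h\le1$. Hence $(h\eta-Lh^2/2)d\le\mathrm{err}_{\rm cut}$. As $h$ is arbitrary, $\eta=o(1)$. Since $\|\nabla G\|_1=\Omega(d)$, the optimal $c$ is positive, so

$$\nabla F(z)=A(z)\big(\nabla G(z)+\varepsilon(z)\big),\qquad A(z)>0.$$

Convexity gives $\nabla F(z)^\top(w-z)\le\nabla F(w)^\top(w-z)$. For $z,w\in[0,11]^d$, it follows that

$$w\ge z+\mathbf 1\quad\Longrightarrow\quad A(z)\le O(1)\,A(w).\tag{9}$$

Write $A_t=A(t\mathbf 1)$.

**Step 2: the length grows exponentially.** By the first classical fact, applied to a tilt of $p$, the function $g''$ is not the Laplace transform of a positive measure on $(4,5)$. By the second, there are $a_k,u_k$ with $2u_k\in(4,5)$ and $\sum a_ka_lg''(u_k+u_l)<0$. For small fixed $h>0$, the signed measure

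$$\omega=\sum_{k,l}a_ka_l\,(\delta_{u_k+u_l+h}-\delta_{u_k+u_l})$$

is supported in $[4,5]$ and satisfies $\int g'\,d\omega<0$. For every real $y$, however,

$$\int ye^{sy}\,d\omega(s)=y(e^{hy}-1)\Big(\sum_ka_ke^{u_ky}\Big)^2\ge0 .$$

Scale $\omega$ so that $|\omega|$ is a probability measure, and let $\varsigma=d\omega/d|\omega|$. Draw $X\sim|\omega|^{\otimes d}$. Because $F$ is the Laplace transform of a positive measure, $\mathbb E[\varsigma(X_i)\partial_iF(X)]\ge0$ for each $i$. Summing gives

$$\mathbb E[A(X)Z]\ge0,\qquad Z=\sum_i\varsigma(X_i)\big(g'(X_i)+\varepsilon_i(X)\big).$$

We always have $Z\le2Ld$. By Hoeffding's inequality, $Z\le-\Omega(d)$ except with probability $e^{-\Omega(d)}$. Thus the largest value of $A(X)$ is at least $e^{\Omega(d)}$ times the smallest. Eq. 9 gives $A_6\ge e^{\Omega(d)}A_3$.

**Step 3: the log-objective is steep.** Apply Lemma 6 on $[0,11]^d$ at $z=\mathbf 1$ with $h=1$. By Eq. 9,

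$$F^1(\mathbf 1)+\sup\|\nabla F^0\|_1\le O(d^3)A_3\le e^{-\Omega(d)}A_6 .$$

On $[7,11]^d$ we have $A=\Omega(A_6)$, and therefore $\nabla F^1=A(\nabla G+\varepsilon)$. For $z\in[8,11]^d$, integrating from $z-\mathbf 1$ to $z$ gives

$$F^1(z)\ge\Omega(d)A_6\ge e^{\Omega(d)}F^1(\mathbf 1).$$

Put $\Lambda=\log F^1$. Convexity gives $\nabla\Lambda(z)^\top(z-\mathbf 1)\ge\Omega(d)$. Hence there is a constant $c_0>0$ with

$$\nabla\Lambda(z)=c(z)\big(\nabla G(z)+\varepsilon(z)\big),\qquad c(z)\ge c_0\qquad(z\in[8,11]^d).\tag{10}$$

**Step 4: one component supplies the direction.** Let $z\in[9,10]^d$, and let $j$ be a largest component of $F^1$ at $z$. Fix $\eta>0$. Suppose $\|v\|_\infty\le1$, $m_j(z)^\top v\ge0$, and $\nabla G(z)^\top v\le-\eta d$. With $h=\min(1,\eta/(2L))$, Eq. 10 gives

$$\Lambda(z+hv)\le\Lambda(z)-c_0h\eta d/4 .$$

But Eq. 3 gives $\Lambda(z+hv)\ge\log F_j(z)\ge\Lambda(z)-\log J$. These are incompatible for large $d$. By Eq. 8,

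$$m_j(z)=b(z)\big(\nabla G(z)+\varepsilon(z)\big),\qquad b(z)>0.\tag{11}$$

Some fixed $j$ is largest on a set $\mathcal A\subset[9,10]^d$ of volume at least $1/J$.

**Step 5: an affine map cannot do this on a large set.** Consider the triples $(z^1,z^2,z^3)\in\mathcal A^3$ for which $z^4=z^1+z^2-z^3$ also lies in $\mathcal A$. By Cauchy–Schwarz, their volume is

$$\|\mathbf 1_{\mathcal A}*\mathbf 1_{\mathcal A}\|_2^2\ge2^{-d}J^{-4}.\tag{12}$$

For each of them, $m_j(z^1)+m_j(z^2)=m_j(z^3)+m_j(z^4)$. Substitute Eq. 11 and divide by the largest $b(z^k)$. This gives $a\in\mathbb R^4$ with $\|a\|_\infty=1$ and $\sum_i|\Gamma_a(z_i^1,z_i^2,z_i^3)|=o(d)$, where

$$\Gamma_a(s_1,s_2,s_3)=a_1g'(s_1)+a_2g'(s_2)+a_3g'(s_3)+a_4g'(s_1+s_2-s_3).$$

The analytic function $\Gamma_a$ is not identically zero. If it were, applying $\partial_1\partial_2$ would give $a_4=0$, because $p$ is not Gaussian. Then $g''>0$ would give $a=0$. Its zero set therefore has measure zero.

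By Dini's theorem on the compact set $\|a\|_\infty=1$, there is a constant $\beta>0$ with $\int_{[9,10]^3}e^{-\beta|\Gamma_a|}\le1/8$ for all such $a$. For each fixed $a$, Markov's inequality shows that the triples with $\sum_i|\Gamma_a|\le d(\log2)/\beta$ have volume at most $4^{-d}$.

Since $|\Gamma_a-\Gamma_{a'}|\le4L\|a-a'\|_\infty$, every triple counted in Eq. 12 satisfies this inequality for some $a'$ in a fixed finite net. So $2^{-d}J^{-4}\le O(4^{-d})$, which contradicts $\log J=o(d)$. □

### A.6 Proof of Theorem 5

*Proof.* Let $p^\circ=0.9\,\delta_{-1/2}+0.1\,\delta_{3/2}$, with cumulant function $g^\circ$. Then $g(s)=g^\circ(s)+\sigma^2s^2/2$. Under $p^\circ_s$, the upper atom has odds $e^{2s}/9$. Proposition 2 applies with

$$b=\frac{e^4}{9+e^4},\qquad\mathfrak S=0.9+b=1.75848\ldots$$

**Upper bound.** Take the scenario set of Appendix A.4 for $p^\circ$ and convolve it with $\mathcal N(0,\sigma^2I)$. The ratio $f=F_Q/F_P$ is unchanged. Eqs. 7 and 1 show that both rates are at most $\log\mathfrak S<\log1.759$.

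**Lower bound.** Let $s_0=\frac12\log(10b)\in(1.07,1.08)$. Apply Proposition 3 with $\pi$ uniform on a short interval around $s_0$. As $u\to\infty$,

$$\mathbb Ee^{uM+u^2V/2}=\mathbb Ee^{uU}\le e^{\sigma^2u^2/2+O(u)},$$

so $V\le\sigma^2$ almost surely.

Restrict the maximum in $\Psi$ to $s'\in\{0,2\}$. For $s\in[1,2]$, this gives

$$\Psi(s,m)\ge\chi_s(m-\sigma^2s)-\sigma^2s^2/2,\qquad\chi_s(y)=g^\circ(s)-sy+2(y-y_0)_+,$$

where $y_0=g^\circ(2)/2\in(0.42,0.43)$. Put $\tilde M=M-\sigma^2S$ and $\tilde U=\tilde M+\sqrt V\xi$. Given $S$, the variable $\tilde U$ has law $p_S^\circ*\mathcal N(0,\sigma^2)$.

Expand $\chi_S(\tilde U)$ around $\tilde M$. The linear term has mean zero, and the remainder is at most $2\sigma|\xi|\,\mathbf 1\{|\tilde U-y_0|\le\sigma|\xi|\}$. Both atoms are more than $12\sigma$ from $y_0$. The event therefore requires either $|\xi|>6$ or that $\tilde U$ be more than $6\sigma$ from both atoms. Its probability is below $4\cdot10^{-9}$. By Cauchy–Schwarz and then Jensen's inequality,

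$$\mathbb E\chi_S(\tilde M)\ge\mathbb E\chi_S(\tilde U)-10^{-5}\ge\mathbb E\!\int\chi_S\,dp_S^\circ-10^{-5}.$$

The law $p^\circ_{s_0}$ has masses $0.9/\mathfrak S$ and $b/\mathfrak S$, so $\chi_{s_0}=\log\mathfrak S$ at both atoms. Shrinking the interval to $s_0$ shows that both rates are at least

$$\log\mathfrak S-\sigma^2s_0^2/2-10^{-5}>\log\mathfrak S-0.0033>\log1.752 .$$

**Constraints.** The function $g''$ is bounded and nonconstant on $\mathbb R$. It is therefore not convex, and so not the Laplace transform of a positive measure. Thus $p$ is not infinitely divisible, and Theorem 4 gives $R_{\rm cut}>0$.

**Likelihood.** The binary entropy of $0.1$ is $0.32508\ldots<\log1.385$. For small $\delta>0$ and large $d$, fewer than $1.385^d-1$ of the $2^d$ components of $P$ have at most $(0.1+\delta)d$ coordinates at the upper atom. Let $P'$ be their normalized mixture. Then $P=(1-\epsilon)P'+\epsilon P''$ with $\epsilon=e^{-\Omega(d)}$. Set $Q=(1-\epsilon)P'+\epsilon\,\mathcal N(0,I)$. Convexity of relative entropy gives

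$$\mathrm{KL}(P\|Q)\le\epsilon\,\mathrm{KL}\big(P''\,\|\,\mathcal N(0,I)\big)=O(d)\,\epsilon=e^{-\Omega(d)}.\qquad\square$$
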